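# The exact minimax risk for estimating the sparsity of a large covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of the proportion $\omega$ of zero off-diagonal entries in a $p\times p$ covariance matrix from $n$ normal observations. Jiang (2014) bounded the mean absolute error of an empirical estimator by $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$. We propose a corrected thresholding estimator that always satisfies this bound under the same assumptions. Its error is $O(n^{-1/2}\vee p^{-1/2})$ as soon as the density of the nonzero correlations has a logarithmic modulus of continuity at the origin. No estimator has this rate under a weaker modulus. We also determine the asymptotic minimax risk, including its constant, for every amount of oscillation of the density and every relative growth of $n$ and $p$. A generalized estimator attains the same rates under bounded kurtosis and uses only about $n\wedge p$ pairs of variables.

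**Keywords** Bias correction · Large covariance matrix · Minimax constant · Simple random sampling · Sparsity · Thresholding

## 1 Introduction

Many procedures for large covariance matrices rely on most entries being zero or small. Examples are the thresholding estimators of Bickel and Levina (2008) and Cai and Liu (2011). An estimate of the proportion of zeros helps in judging such an assumption and in tuning the procedure. This paper determines how accurately that proportion can be estimated.

Given $\Sigma=(\sigma_{ij})_{p\times p}$, let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and put
$$(s_{ij})_{p\times p}=\frac1n\sum_{k=1}^nX_kX_k^T,\qquad \rho_{ij}=\frac{\sigma_{ij}}{(\sigma_{ii}\sigma_{jj})^{1/2}},\qquad r_{ij}=\frac{s_{ij}}{(s_{ii}s_{jj})^{1/2}}.$$
The matrix $\Sigma$ is drawn from an unknown prior under which the $\rho_{ij}$, $i<j$, have a common law. The sparsity is $\omega=P(\rho_{12}=0)$. We write $\vee$ and $\wedge$ for maximum and minimum, and $Z$ for a standard normal variable.

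Jiang and Loh (2012) estimated $\omega$ by a method of moments, with error $O(n^{-1/4}\vee p^{-1/2})$. Jiang (2014, Theorem 5) introduced an empirical estimator $\hat\omega_{em}$ and proved
$$E|\hat\omega_{em}-\omega|=O\{(\log n/n)^{1/2}\vee p^{-1/2}\}.\tag{1}$$
The assumptions are that the nonzero correlations have a bounded density and that correlations with disjoint indices are weakly dependent. To our knowledge (1) is the best available bound in this model, and no lower bound has been given.

The analogous problem for a vector of means is better understood. Optimal rates under independent noise were obtained by Cai and Jin (2010), Gugushvili et al. (2011) and Carpentier and Verzelen (2019), and Jeng (2021) considered dependent test statistics. For matrices, Fan et al. (2015) studied other functionals of a sparse covariance matrix, and Das and Dickhaus (2026) described the asymptotic bias of an estimator of the proportion of zeros in a precision matrix. These results do not give the risk in the present model. Here a fixed fraction of the correlations may be large, so the errors $r_{ij}-\rho_{ij}$ can be strongly dependent and need not average out as $p$ grows.

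Our main result is as follows. Suppose that the density of the nonzero $|\rho_{ij}|$ near the origin is at most $D$ and oscillates by at most $\eta$. Suppose also that the mixing coefficient of two correlations with disjoint indices is at most $A/p$. Then, as $n\wedge p\to\infty$, the minimax mean absolute error is
$$\{1+o(1)\}\;E\left[\frac{D|Z|}{\sqrt n}\ \vee\ \left\{\Big(\eta\wedge\frac D2\Big)^2\frac{\log n}{n}+\frac{A+27/64}{p}\right\}^{1/2}\right].\tag{2}$$
For $\eta\le D/2$ it is attained by one explicit estimator that does not use $D$, $\eta$ or $A$.

This improves (1) in three ways.

1. For a density that is Hölder continuous at zero, or merely logarithmically continuous there, the logarithm in (1) disappears. The estimator $\hat\omega_{em}$ retains it whenever the density is positive at zero.
2. For a density that is only bounded, no estimator can improve the order in (1), but the constant can be improved. When $p\log n/n\to\infty$, the maximal risk of $\hat\omega_{em}$ is asymptotically at least twice the value (2).
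3. The rates do not require normality.

Section 2 states the assumptions and bounds the bias of $\hat\omega_{em}$ from below. Section 3 introduces the corrected estimator and gives the upper and lower bounds. Section 4 treats non-normal data and random subsets of pairs. The proofs are in the Appendix. All comparisons are asymptotic, and we report no simulations.

## 2 Estimating the sparsity by thresholding

Throughout, $t_n=(\log n/n)^{1/2}$, and $h=h_n$ is a fixed sequence with $h\to0$ and $h/t_n\to\infty$. One may always take $h=n^{-1/3}$. The symbol $\operatorname{Av}$ denotes the average over the pairs $1\le i<j\le p$, and $\mathcal I(\cdot)$ is the indicator function. Put
$$F(y)=P(|\rho_{12}|\le y),\qquad \hat F(y)=\operatorname{Av}\mathcal I(|r_{ij}|\le y).$$

### 2.1 Assumptions on the prior

Fix $D>0$ and $A>0$. The number $\eta\in[0,D]$ may depend on $n$ and $p$.

**Assumption 1** The $\rho_{ij}$, $i<j$, have a common law, and $F(y)=\omega+\int_0^yq(x)\,dx$ for $0\le y\le3h$, where $0\le q\le D$.

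**Assumption 2** For distinct $i,j,k,l$ and all Borel sets $E_1,E_2$,
$$|P(\rho_{ij}\in E_1,\ \rho_{kl}\in E_2)-P(\rho_{ij}\in E_1)P(\rho_{kl}\in E_2)|\le A/p.$$

**Assumption 3** $|q(x)-q(y)|\le\eta$ for almost all $x,y\in(0,3h]$.

Let $\mathcal P(\eta)$ be the set of priors satisfying these assumptions. Assumption 3 is vacuous when $\eta=D$.

Theorem 5 of Jiang (2014) assumes our Assumption 2 and a marginal law $\omega\delta_0+(1-\omega)g(x)dx$ with $g$ bounded. Such priors belong to $\mathcal P(D)$ for some $D$, with $q(x)=(1-\omega)\{g(x)+g(-x)\}$. Further atoms at fixed nonzero points are also covered, since the marginal law is unrestricted outside $[-3h,3h]$.

### 2.2 The bias of the empirical estimator

The estimator $\hat\omega_{em}$ counts the pairs for which $r_{ij}$ is more likely under $\rho_{ij}=0$ than under a fixed bounded working density for $\rho_{ij}$. The only property we need is the deterministic inequality in Theorem 3 of Jiang (2014): for large $n$,
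$$\hat\omega_{em}\ge\operatorname{Av}\mathcal I(|r_{ij}|<t_n^-),\qquad t_n^-=\{(\log n-\log\log n)/n\}^{1/2}.\tag{3}$$

**Theorem 1** *Uniformly over priors satisfying Assumption 1,*
$$E\hat\omega_{em}-\omega\ge\int_0^{t_n}q(x)\,dx-O(n^{-1/2}).$$

Thus $\hat\omega_{em}$ has error of order at least $t_n$ whenever $q$ is bounded away from zero near the origin, however smooth $q$ is.

## 3 A corrected estimator of sparsity under multivariate normal assumption

The bias in Theorem 1 comes from small nonzero correlations that are counted as zeros. We estimate their density from the band $(h,2h]$ and subtract their contribution. Subtracting a background measured in a neighbouring band is a familiar device, used for example in the excess mass estimator of Saez (2010). We also average the threshold over a short interval, which our proof of the sharp constant requires.

Let $w_n=(\log n)^{1/4}n^{-1/2}$ and $\bar t_n=t_n+w_n/2$. Define
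$$\tilde\omega=\frac1{w_n}\int_{t_n}^{t_n+w_n}\hat F(y)\,dy,\qquad \hat\omega_c=\tilde\omega-\bar t_n\frac{\hat F(2h)-\hat F(h)}{h}.$$
When $q$ is very irregular and $D$ is known, we also consider $\hat\omega_D=\tilde\omega-\bar t_nD/2$.

### 3.1 Asymptotic properties of the corrected estimator

Set
$$v=A+\frac{27}{64},\qquad B(\eta)=\Big(\eta^2t_n^2+\frac vp\Big)^{1/2},\qquad R(\eta)=E\Big\{\frac{D|Z|}{\sqrt n}\vee B(\eta)\Big\}.$$
Note that $R(\eta)\asymp n^{-1/2}\vee\eta t_n\vee p^{-1/2}$.

**Theorem 2** *As $n\wedge p\to\infty$, uniformly in $\eta\in[0,D]$,*
$$\sup_{\mathcal P(\eta)}E|\hat\omega_c-\omega|\le\{1+o(1)\}R(\eta),\qquad \sup_{\mathcal P(D)}E|\hat\omega_D-\omega|\le\{1+o(1)\}R(D/2).$$

Taking $\eta$ to be the oscillation of $q$ on $(0,3h]$ gives a direct comparison with (1).

**Corollary 1** *Let $h=n^{-1/3}$. Under the assumptions of Theorem 5 of Jiang (2014), $\hat\omega_c$ satisfies the bound (1). Moreover:*

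(i) *if $q(0+)$ exists, then $E|\hat\omega_c-\omega|=o\{(\log n/n)^{1/2}\}+O(p^{-1/2})$;*

(ii) *if $q(x)=q(0+)+O\{\log^{-1/2}(1/x)\}$ as $x\downarrow0$, then*
$$E|\hat\omega_c-\omega|=O(n^{-1/2}\vee p^{-1/2}).$$

Part (ii) applies whenever $g$ is Hölder continuous, of any order, on each side of zero. A jump at zero is allowed.

### 3.2 Optimality of the corrected estimator

The next theorem establishes (2). The infimum is over all estimators, including those that use the whole data matrix and know $D$, $A$ and $\eta$.

**Theorem 3** *As $n\wedge p\to\infty$, uniformly in $\eta\in[0,D]$,*
$$\inf_T\sup_{\mathcal P(\eta)}E|T-\omega|=\{1+o(1)\}\,R\{\eta\wedge(D/2)\}.$$
*This value is attained by $\hat\omega_c$ for $\eta\le D/2$ and by $\hat\omega_D$ for $\eta\ge D/2$.*

Since $R(D)\le2R(D/2)$, the estimator $\hat\omega_c$ is always asymptotically within a factor two of the minimax risk.

For example, if $\eta^2\log n\to0$, the minimax risk is asymptotic to $D\{2/(\pi n)\}^{1/2}$ when $p/n\to\infty$, and to $(v/p)^{1/2}$ when $p/n\to0$. For $\eta=D$ it is asymptotic to $\{D^2t_n^2/4+v/p\}^{1/2}$. By Theorem 1, the maximal risk of $\hat\omega_{em}$ is at least $\{1+o(1)\}Dt_n$, because the proof of Theorem 3 supplies priors with $q=D$ near zero.

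The least favourable priors in Theorem 3 vary with $n$, whereas (1) concerns a fixed marginal law. The following result shows that fixing the prior does not remove the difficulty.

**Theorem 4** *Let $\psi:(0,1)\to(0,1]$ be nondecreasing, let $p=p_n\ge2$, and let $T_n$ be any sequence of estimators. There is a random infinite correlation matrix, whose law does not depend on $n$, with the following properties.*

(i) *Off-diagonal entries with disjoint indices are independent. Their common law is $\omega\delta_0+(1-\omega)g(x)dx$, where $0<\omega<1$, $g$ is bounded, and $q(x)\le\psi(x)$ for small $x$.*

(ii) *If $\Sigma$ is its leading $p\times p$ submatrix, then*
$$\limsup_{n\to\infty}\frac{E|T_n-\omega|}{t_n\,\psi(t_n/4)}>0.$$

With $\psi\equiv1$, this shows that no estimator can replace $(\log n/n)^{1/2}$ in (1) by a smaller order without a further assumption. If $\psi(x)\log^{1/2}(1/x)\to\infty$, then $n^{1/2}t_n\psi(t_n/4)\to\infty$. Hence the modulus in Corollary 1(ii) cannot be replaced by any such $\psi$.

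## 4 A generalized corrected estimator

In this section the observations need not be normal. We assume only that, given $\Sigma$, they are independent and identically distributed with mean zero and covariance $\Sigma$, and that $E(X_{1i}^4\mid\Sigma)\le\kappa\sigma_{ii}^2$ for all $i$ and a known $\kappa$. A sample correlation with zero denominator is set to zero.

We use the median device of Nemirovsky and Yudin (1983). Form $\lceil8\log n\rceil$ disjoint groups of $n_1=\lfloor n/\lceil8\log n\rceil\rfloor$ observations, and let $r_{ij}^{\rm med}$ be a median of the sample correlations computed within the groups. Put $t_*=12(\kappa/n_1)^{1/2}$. Let $\tilde r_{ij}$ be the point of $[r_{ij}^{\rm med}-t_*/2,\ r_{ij}^{\rm med}+t_*/2]$ nearest to $r_{ij}$.

As in Jiang (2014), draw a simple random sample $\mathcal S_m$ of $m$ pairs, independently of everything else. Define
$$\tilde F_m(y)=\frac1m\sum_{(i,j)\in\mathcal S_m}\mathcal I(|\tilde r_{ij}|\le y),\qquad \hat\omega_c^m=\tilde F_m(t_*)-t_*\frac{\tilde F_m(2h)-\tilde F_m(h)}h.$$

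**Theorem 5** *Under the above moment condition and Assumptions 1–3, as $n\wedge p\to\infty$,*
$$E|\hat\omega_c^m-\omega|=O\{n^{-1/2}\vee\eta(\log n/n)^{1/2}\vee(m\wedge p)^{-1/2}\},$$
*with a constant depending only on $D$, $A$ and $\kappa$.*

The case $\eta=D$ gives the bound in Theorem 7 of Jiang (2014) without normality. For every $\eta$, a sample of $m\asymp n\wedge p$ pairs gives the rate in Theorem 3.

## 5 Appendix: Technical details

We write $t,w,\bar t$ for $t_n,w_n,\bar t_n$. The letters $C,c$ denote positive constants depending at most on $D$ and $A$, and TV is the total variation distance.

**Lemma 1** *Let $r$ be the sample correlation of $n$ normal pairs with mean zero and correlation $\rho$, and let $\xi=|r|-|\rho|$.*

(a) *$P(|\xi|\ge y)\le P(|r-\rho|\ge y)\le Ce^{-cny^2}$ for all $y>0$.*

(b) *If $\rho=0$, then $P(|r|\ge y)\le\{(n-1)y^2\}^{-1/2}e^{-(n-1)y^2/2}$.*

(c) *$E|x-\sqrt n\,\xi|-E|x-Z|\to0$ uniformly in $x\in\mathbb R$ and $t\le|\rho|\le2t$.*

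*Proof* We may take unit variances. Since $s_{12}=r(s_{11}s_{22})^{1/2}$, $|r|\le1$, and $(s_{11}s_{22})^{1/2}$ lies between $s_{11}$ and $s_{22}$,
$$|r-\rho|\le|s_{12}-\rho|+|s_{11}-1|+|s_{22}-1|.\tag{4}$$
Bernstein's inequality gives (a) for $y\le2$, and the probability is zero for $y>2$.

If $\rho=0$, the density of $r$ is $c_n(1-x^2)^{(n-3)/2}$, where
$$c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma\{(n-1)/2\}}\le\Big(\frac{n-1}{2\pi}\Big)^{1/2}.$$
Multiplying the density by $x/y$ and integrating over $(y,1)$ gives (b).

For (c), by symmetry it suffices to consider a sequence $\rho_n\in[t,2t]$. Write the $k$th pair as $(Y_k,\ \rho_nY_k+(1-\rho_n^2)^{1/2}Y_k')$, with $Y_k,Y_k'$ independent standard normal. Then $\sqrt n(r-\rho_n)=n^{-1/2}\sum_kY_kY_k'+o_P(1)$. By (a), $P(r<0)\to0$ and $\sqrt n\,\xi$ is uniformly integrable. Hence $\sqrt n\,\xi\to Z$ in the $L_1$ Wasserstein distance, which implies (c). □

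**Lemma 2** *Under Assumptions 1 and 2, uniformly over priors and measurable $f:[0,1]\to[0,1]$,*
$$\operatorname{Var}\{\operatorname{Av}f(|\rho_{ij}|)\}\le\{v+o(1)\}/p.$$

*Proof* By the identity $f=\int_0^1\mathcal I(f>u)\,du$ and Minkowski's inequality, we may assume that $I_{ij}=f(|\rho_{ij}|)\in\{0,1\}$. Put $\bar I=\operatorname{Av}I_{ij}$, $\mu=E\bar I$ and $d_i=(p-1)^{-1}\sum_{j\ne i}I_{ij}$.

Disjoint pairs contribute at most $A/p$ to $\operatorname{Var}\bar I$. The sum $(p-1)^2\sum_iE(d_i-\mu)^2$ contains the covariance of each ordered couple of distinct overlapping pairs once, and each variance twice. Therefore
$$\operatorname{Var}\bar I\le\frac Ap+\frac4{p^2}\sum_iE(d_i-\mu)^2=\frac Ap+\frac4p\Big[E\Big\{\frac1p\sum_i(d_i-\bar I)^2\Big\}+\operatorname{Var}\bar I\Big].$$
The largest variance of the degree sequence of a graph on $p$ vertices is $27p^2/256+O(p)$ (Caro and Yuster 2000; see also Ahlswede and Katona 1978). Thus $p^{-1}\sum_i(d_i-\bar I)^2\le27/256+O(1/p)$, and the lemma follows. □

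**Proof of Theorem 1** For $t_n^-\le y\le2h$, consider separately $\rho_{12}=0$, $0<|\rho_{12}|\le3h$ and $|\rho_{12}|>3h$. Lemma 1(a) and (b) give
$$E\big|\mathcal I(|r_{12}|\le y)-\mathcal I(|\rho_{12}|\le y)\big|\le\frac C{\sqrt n}+CD\int_{\mathbb R}e^{-cnu^2}du+Ce^{-cnh^2}=O(n^{-1/2}),\tag{5}$$
because $nh^2/\log n\to\infty$. The variable $|r_{12}|$ has no atom at $t_n^-$, so (3) yields $E\hat\omega_{em}\ge F(t_n^-)-O(n^{-1/2})$. Finally, $t-t_n^-=o(n^{-1/2})$. □

**Proof of Theorem 2** Put
$$\phi(x)=\frac1w\int_t^{t+w}\mathcal I(x\le y)\,dy,\qquad \bar q=\frac{F(2h)-F(h)}h.$$
Then $\tilde\omega=\operatorname{Av}\phi(|r_{ij}|)$ and $\int_0^\infty\phi=\bar t$. By (5) and Lemma 2,
$$\bar t\,E\Big|\frac{\hat F(2h)-\hat F(h)}h-\bar q\Big|\le\frac{Ct}h(n^{-1/2}+p^{-1/2})=o\{R(\eta)\}.\tag{6}$$

We next linearize $\phi$. Let
$$\xi_{ij}=|r_{ij}|-|\rho_{ij}|,\qquad J_{ij}=\mathcal I(t<|\rho_{ij}|\le t+w),\qquad e_{ij}=\phi(|r_{ij}|)-\phi(|\rho_{ij}|)+J_{ij}\xi_{ij}/w.$$
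If $\rho_{ij}=0$, then $|e_{ij}|\le\mathcal I(|r_{ij}|>t)$. By Lemma 1(b), this case contributes $O\{(n\log n)^{-1/2}\}$ to $E|e_{ij}|$. The case $|\rho_{ij}|>3h$ contributes at most $Ce^{-cnh^2}$.

In the remaining case, let $u$ be the distance from $|\rho_{ij}|$ to $\{t,t+w\}$. The function $\phi$ has slope $-1/w$ between these two points and slope zero elsewhere, so $|e_{ij}|\le w^{-1}|\xi_{ij}|\mathcal I(|\xi_{ij}|\ge u)$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the conditional mean of this bound is at most $Cw^{-1}n^{-1/2}e^{-cnu^2}$. Integration against $q\le D$ gives $C/(nw)$.

Together these bounds show that $E|e_{ij}|=o(n^{-1/2})$. With (6), we obtain
$$E|\hat\omega_c-\omega|\le E\big|H-w^{-1}\operatorname{Av}(J_{ij}\xi_{ij})\big|+o\{R(\eta)\},\qquad H=\operatorname{Av}\phi(|\rho_{ij}|)-\omega-\bar t\bar q.\tag{7}$$
Now $|EH|=|\int_0^{t+w}\phi\,(q-\bar q)|\le\eta\bar t$ and $\bar t/t\to1$. Hence Lemma 2 gives
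$$EH^2\le\{1+o(1)\}B(\eta)^2.\tag{8}$$

Let $Q=w^{-1}\operatorname{Av}J_{ij}$. Then $EQ\le D$, and Lemma 2 gives
$$n^{-1/2}E|Q-EQ|\le\frac{C}{w\sqrt{np}}=o(p^{-1/2}).\tag{9}$$
Condition on $\Sigma$, which fixes $H$, $Q$ and the $J_{ij}$. If $Q>0$, the variable $H-w^{-1}\operatorname{Av}(J_{ij}\xi_{ij})$ is the average of $H-Q\xi_{ij}$ over the pairs with $J_{ij}=1$. By the triangle inequality and Lemma 1(c), its conditional mean absolute value is at most
$$E_Z|H-QZ/\sqrt n|+o(1)\,Q/\sqrt n,$$
where $Z$ is independent of $\Sigma$. This holds whatever the dependence among the $\xi_{ij}$, and it also holds when $Q=0$.

By (9), we may replace $Q$ by $EQ$ at a cost $o\{R(\eta)\}$. The identity $(|x+y|+|x-y|)/2=|x|\vee|y|$, the symmetry of $Z$ and $EQ\le D$ then give
$$E|\hat\omega_c-\omega|\le E\Psi(H^2)+o\{R(\eta)\},\qquad \Psi(u)=E\big(Dn^{-1/2}|Z|\vee\sqrt u\big).$$
The derivative $\Psi'(u)=P(Dn^{-1/2}|Z|\le\sqrt u)/(2\sqrt u)$ is positive. It is nonincreasing because $|Z|$ has a decreasing density. Jensen's inequality and (8) now prove the first assertion.

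For $\hat\omega_D$, replace $\bar q$ by $D/2$ in (7) and use $|q-D/2|\le D/2$. □

The lower bounds hide one weak correlation among many zeros, as in sparse signal detection (Ingster 1997; Donoho and Jin 2004). Put $N=N_n=\lfloor\sqrt n/\log n\rfloor$.

**Lemma 3** *Consider $n$ independent copies of a normal vector $(G,G_1,\dots,G_N)$ with standard normal coordinates. Under $P_0$ the coordinates are independent. Under $P_l$ the only nonzero correlation is $\operatorname{corr}(G,G_l)=\theta$. For fixed $a\in(0,1)$, uniformly in $0\le\theta\le at$,*
$$\operatorname{TV}\Big(N^{-1}\sum_{l=1}^NP_l,\ P_0\Big)\to0.$$

*Proof* Let $L_l=dP_l/dP_0$. Under $P_1$, one observation contributes
$$-\tfrac12\log(1-\theta^2)+\tfrac12(G_1^2-\tilde G^2),\qquad \tilde G=\frac{G_1-\theta G}{(1-\theta^2)^{1/2}},$$
to $\log L_1$. Since $\operatorname{corr}(G_1,\tilde G)^2=1-\theta^2$, this contribution has variance $\theta^2$. Thus $\log L_1$ has mean at most $\{a^2/2+o(1)\}\log n$ and variance at most $\log n$. By Chebyshev's inequality, $P_1(L_1>n^{a/2})\to0$.

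Under $P_0$, given the copies of $G$, the $L_l$ are independent and identically distributed with mean one. The variables $L_l\mathcal I(L_l\le n^{a/2})$ have conditional second moment at most $n^{a/2}$. Therefore
$$E_0\Big|N^{-1}\sum_lL_l-1\Big|\le(n^{a/2}/N)^{1/2}+2P_1(L_1>n^{a/2})\to0.\qquad\square$$

Both lower bounds use the following *cell priors*. Fix $\delta\in(0,1/10)$ and put $a=(1-6\delta^2)^{1/2}$. Each of the $p$ variables is placed in a cell or left isolated. Each also receives independent marks $U$, uniform on $(0,1)$, and $V$, uniform on $(\delta,2\delta)$.

An isolated variable is an independent standard normal variable. A variable in a cell has the form
$$\text{signal}+VW+\text{error}.$$
The signal is a linear combination of latent normal variables, with coefficients determined by the cell and by $U$. Its variance is at most $1-5\delta^2$. The standard normal variable $W$ is common to the cell and independent of everything else. The error is an independent normal variable that brings the total variance to one. Cells and marks determine a positive definite $\Sigma$, and all the normal variables are drawn afresh for each observation.

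Two signals in the same cell will always have nonnegative covariance. A correlation within a cell is this covariance plus $VV'$. It therefore exceeds $\delta^2$. Conditioning on everything except $V$ shows that it has a density bounded by $\delta^{-2}$.

A *star* consists of a hub cell with signal $aG$ and $N$ leaf cells with signals $aUG_l$, $1\le l\le N$. It is *inactive* if $(G,G_1,\dots,G_N)$ follows $P_0$, and *active at leaf $l$ with strength $\theta$* if it follows $P_l$. In the latter case the correlation between a hub variable and a variable in leaf $l$ is uniform on $(0,a^2\theta)$. Different stars have independent latent variables.

**Proof of Theorem 3** Theorem 2 gives the upper bound. Since $\mathcal P(\eta)$ increases with $\eta$, it suffices to prove the lower bound along an arbitrary sequence with $n\wedge p\to\infty$ and $\eta\le D/2$. Write $B=B(\eta)$ and $R=R(\eta)$.

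Fix $\gamma>0$, an integer $K$, and $\delta$ so small that $a^6v>27/64$. Fix also a small $b\in(0,\delta^2/2)$. Put
$$D_0=D-2\eta,\qquad \tau=a^3t,\qquad \theta_0=at,\qquad \mu_0=2\eta\tau,$$
$$\theta_k=k\gamma/\sqrt n,\qquad \mu_k=D_0a^2\theta_k\qquad(1\le k\le K).$$

*Step 1: The priors.* Assign the variables independently to the following cells.

(a) Two cells, each of probability $(D_0b/2)^{1/2}$, with signals $aY_1$ and $aY_2+bUY_3/(a\delta)$. The $Y_i$ are standard normal, with $\operatorname{corr}(Y_1,Y_2)=\theta$, $\operatorname{corr}(Y_1,Y_3)=\delta$ and $\operatorname{corr}(Y_2,Y_3)=0$.

(b) Two cells, each of probability $\{\eta(b-\tau)/2\}^{1/2}$, with signals $aY_4$ and $a^{-1}\{\tau+(b-\tau)U\}Y_4$, where $Y_4$ is standard normal.

(c) Stars numbered $k=0,\dots,K$. The hub of star $k$ has probability $b/(K+1)$, and each leaf has probability $(K+1)\mu_k/(2b)$.

The latent variables of (a), (b) and (c) are independent of one another. Because $Nt\to0$, these cells have total probability $\pi_*\le3(Db)^{1/2}+b+o(1)$. Choose $b$ so small that eventually $\chi=(1-\pi_*)^2\ge a^2$.

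Independently, draw a uniformly random set $\mathcal M\subset\{1,\dots,p\}$ of random size $M$. A variable not yet assigned joins one further cell, with zero signal, if it belongs to $\mathcal M$. Otherwise it is isolated. Let
$$\ell=\Big\lfloor\frac{2a^3pB}{3\chi}\Big\rfloor,\qquad \lambda=\frac{\eta t}B,\qquad \mathcal J=\{j\in\mathbb Z:|j-3p/4|\le(\ell p)^{1/2}\}.$$
Then $0\le\lambda<1$, $\ell\to\infty$, $\ell=o(p)$ and $\ell=o(|\mathcal J|)$.

A prior in our family is indexed by $k\in\{1,\dots,K\}$, a sign $s$, a number $M_0\in\mathcal J$ and two leaves $l,l'$. It is specified as follows.

- In (a), $\theta=\theta_k$.
- Star $k$ is active at leaf $l$ with strength $\theta_k$.
- Star $0$ is active at leaf $l'$ with strength $\theta_0$ if $s=1$, and inactive if $s=-1$. The other stars are inactive.
- $M=M_0+\zeta\ell$, where $\zeta$ is a random sign with mean $-s\lambda$.

*Step 2: The priors belong to $\mathcal P(\eta)$.* Pairs from the two different cells in (a) contribute density $D_0$ on $(a^2\theta_k,\ a^2\theta_k+b)$. Star $k$ contributes $D_0$ on $(0,a^2\theta_k)$. The cells in (b) contribute $\eta$ on $(\tau,b)$, and star $0$ contributes $(1+s)\eta$ on $(0,\tau)$. All other correlations are zero or exceed $\delta^2$. Hence, almost everywhere,
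$$q=D_0+(1+s)\eta\ \text{ on }(0,\tau),\qquad q=D_0+\eta\ \text{ on }(\tau,b).$$
Assumptions 1 and 3 hold once $3h<b$.

Let $e(j)=j(j-1)/\{p(p-1)\}$. Uniformly in $M_0\in\mathcal J$,
$$\chi\{e(M)-e(M_0)\}=\zeta a^3B+o(B).\tag{10}$$
Put $I_{ij}=\mathcal I(i,j\in\mathcal M)$. Given $\mathcal M$, the variables $\rho_{12}$ and $\rho_{34}$ are independent. Moreover, $P(\rho_{12}\in E_1\mid\mathcal M)$ is an affine function of $I_{12}$ with slope in $[-1,1]$. The left side of Assumption 2 is therefore at most $|\operatorname{Cov}(I_{12},I_{34})|$.

With $x=M/p$, sampling without replacement gives
$$E(I_{12}I_{34}\mid M)-e(M)^2=-4x^3(1-x)/p+O(p^{-2}).$$
Here $x\to3/4$. By (10) and $\operatorname{Var}\zeta=1-\lambda^2=v/(pB^2)$, we also have $p\operatorname{Var}e(M)=(a^3/\chi)^2v+o(1)$. It follows that
$$p\operatorname{Cov}(I_{12},I_{34})=(a^3/\chi)^2v-27/64+o(1).$$
Since $a^6\le(a^3/\chi)^2\le a^2$, this eventually lies in $[0,A]$. Thus Assumption 2 holds.

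*Step 3: Reduction to a location problem.* Put $\beta=a^3B$ and $\sigma=D_0a^2/\sqrt n$. The part of $1-\omega$ that depends on the index is $\mu_k+s\eta\tau+\chi Ee(M)$. By (10),
$$\chi Ee(M)=\chi e(M_0)-s\eta\tau+o(B).$$
The terms involving $s$ cancel. So, for some $C_0$ not depending on the index,
$$1-\omega=C_0+\sigma k\gamma+\chi e(M_0)+o(B).$$
Given an estimator $T$, let $\Delta=1-T-C_0-\chi e(M)-\sigma k\gamma$. Using (10) again,
$$\omega-T=\Delta+\zeta\beta+o(B),\tag{11}$$
with a uniform remainder.

Give the index the uniform distribution. The cell probabilities, the signal coefficients and the error variances do not depend on it. The data can therefore be generated from $M$ and the $n$ copies of the latent variables by a randomization that does not depend on the index.

We make two changes to the joint law of $k$, $\zeta$, $M$ and the latent variables.

1. After averaging over $l,l'$, we make every star inactive. By Lemma 3 this costs $o(1)$ in total variation. The sign $s$ now affects only $\zeta$, so averaging over $s$ makes $\zeta$ a fair sign.
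2. Given $\zeta$, the variable $M$ is uniform on $\mathcal J+\zeta\ell$. We make it uniform on $\mathcal J$, at a cost of at most $\ell/|\mathcal J|=o(1)$.

Call the resulting law $P^*$. Under $P^*$, the fair sign $\zeta$ is independent of $\Delta$, and only the copies of $(Y_1,Y_2,Y_3)$ carry information about $k$.

Fix $z_0>0$ and let $L=2\beta+z_0\sigma=O(R)$. Considering separately $|x|\le L-\beta$ and $|x|>L-\beta$ shows that
$$\tfrac12\{(|x+\beta|\wedge L)+(|x-\beta|\wedge L)\}\ge(|x|\vee\beta)\wedge(L-\beta).$$
Truncate the loss at $L$, apply (11), and pass to $P^*$. This gives
$$\sup_{\mathcal P(\eta)}E|T-\omega|\ge\beta+\int_0^{z_0\sigma}\mathcal I(y>\beta)\,P^*(|\Delta|>y)\,dy-o(R),\tag{12}$$
uniformly in $T$.

*Step 4: The location problem.* The integral in (12) is zero if $\sigma=0$. For $\sigma>0$ we use the testing argument of Ziv and Zakai (1969).

Let $\nu_k$ be the law of the $n$ copies of $(Y_1,Y_2,Y_3)$ when $\theta=\theta_k$. The law of $(Y_2,Y_3)$ does not involve $\theta$, and
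$$Y_1\mid Y_2,Y_3\sim N(\theta Y_2+\delta Y_3,\ 1-\delta^2-\theta^2).$$
This regular model has Fisher information $(1-\delta^2)^{-1}$ at $\theta=0$. By local asymptotic normality (van der Vaart 1998, Theorem 7.2) and Le Cam's third lemma, $\log(d\nu_{k+j}/d\nu_k)$ converges under $\nu_k$ to $N(-u^2/2,u^2)$, where $u=j\gamma(1-\delta^2)^{-1/2}$. Consequently
$$1-\operatorname{TV}(\nu_k,\nu_{k+j})\to P(|Z|>u/2).$$

For $0\le z\le z_0$, take $j=\lfloor2z/\gamma\rfloor+1$, so that $2z<j\gamma\le2z+\gamma$. Write $\Delta/\sigma=T'-k\gamma$, where $T'$ is a function of the data and $M$. The events $\{T'>k\gamma+z\}$ and $\{T'<(k+j)\gamma-z\}$ cover the sample space. Their probabilities given $k$ and $k+j$, respectively, thus add up to at least $1-\operatorname{TV}(\nu_k,\nu_{k+j})$. Summing over $k\le K-j$ gives, for $K>2z_0/\gamma+1$ and uniformly in $z\le z_0$ and $T$,
$$P^*(|\Delta|>\sigma z)\ge\Big(1-\frac{2z_0/\gamma+1}K\Big)P\Big\{|Z|>\frac{z+\gamma/2}{(1-\delta^2)^{1/2}}\Big\}-o(1).$$

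Given $z_0$ and $\varepsilon\in(0,1)$, choose $\delta,\gamma$ small and then $K$ large. We can arrange that $a^3\ge1-\varepsilon$ and that the right side is eventually at least $(1-\varepsilon)P(|Z|>z)$ for all $z\le z_0$. Then (12) yields, whether or not $\sigma=0$,
$$\inf_T\sup_{\mathcal P(\eta)}E|T-\omega|\ge(1-\varepsilon)^2E\Big\{B\vee\frac{D_0(|Z|\wedge z_0)}{\sqrt n}\Big\}-o(R).$$
The expectation is at least
$$R-2\eta n^{-1/2}E|Z|-Dn^{-1/2}E(|Z|-z_0)_+.$$
Here $\eta n^{-1/2}\le R/(\log n)^{1/2}$ and $Dn^{-1/2}\le R/E|Z|$. Letting $z_0\to\infty$ and $\varepsilon\to0$ completes the proof. □

**Proof of Theorem 4** Take $\delta=1/20$, so that $a^3>1/2$. Choose $n_1<n_2<\cdots$ with $\log n_k\ge16^{k+2}$ and $t_{n_{k+1}}\le t_{n_k}/2$. Put $\mu_k=t_{n_k}\psi(t_{n_k}/4)/4$.

We use infinitely many variables, assigned independently to stars numbered $k\ge1$ and otherwise isolated. Star $k$ has a hub of probability $2^{-k-2}$ and $N_{n_k}$ leaves, each of probability $2^{k+1}\mu_k$. Its leaves have total probability at most $2^{-k-3}$, so all the cells together have probability less than $1/2$. In the leaf signals, replace $U$ by $(1+U)/2$.

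When star $k$ is active with strength $at_{n_k}$, it moves mass $\mu_k$ from zero to the uniform law on $(a^3t_{n_k}/2,\ a^3t_{n_k})$. These intervals are disjoint. At a point $x$ of the $k$th interval, the added density is $\psi(t_{n_k}/4)/(2a^3)\le\psi(x)$. Hence every configuration of active and inactive stars gives a prior satisfying (i).

Now choose the configuration at random. Independently for each $k$, star $k$ is inactive with probability $1/2$, and is otherwise active at a uniformly chosen leaf. Let
$$f_k=E\{(|T_{n_k}-\omega|/\mu_k)\wedge1\mid\text{configuration}\}.$$
Given the other stars, the two possible values of $\omega$ differ by $\mu_k$. The two corresponding truncated losses therefore add up to at least one. By Lemma 3, the two laws of the $n_k$ observations, averaged over the leaf, are at total variation distance $o(1)$, uniformly in the other stars. Thus $Ef_k\ge1/2-o(1)$.

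Since $0\le f_k\le1$, the reverse Fatou lemma gives $E\limsup_kf_k\ge1/2$. Some fixed configuration therefore has $\limsup_kf_k\ge1/2$, which proves (ii). □

**Proof of Theorem 5** Inequality (4) does not use normality. It gives $E\{(r_{ij}-\rho_{ij})^2\mid\Sigma\}\le9\kappa/n$, and the same bound holds within each group with $n_1$ in place of $n$. By Chebyshev's inequality, a group correlation is within $t_*/2$ of $\rho_{ij}$ with probability at least $3/4$. Hoeffding's inequality then gives
$$P(|r_{ij}^{\rm med}-\rho_{ij}|>t_*/2\mid\Sigma)\le\exp(-\lceil8\log n\rceil/8)\le1/n.$$
Outside this event, $\rho_{ij}$ lies in the interval onto which $r_{ij}$ is projected, so
$$|\tilde r_{ij}-\rho_{ij}|\le|r_{ij}-\rho_{ij}|\wedge t_*.\tag{13}$$

For large $n$ we have $t_*\le h$. Let $y\in\{t_*,h,2h\}$. When (13) holds, the indicators $\mathcal I(|\tilde r_{ij}|\le y)$ and $\mathcal I(|\rho_{ij}|\le y)$ agree if $\rho_{ij}=0$ or $|\rho_{ij}|>3h$. Otherwise they can differ only if $|r_{ij}-\rho_{ij}|\ge\big||\rho_{ij}|-y\big|$. They therefore differ with probability at most
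$$\frac1n+D\int_{\mathbb R}\Big(1\wedge\frac{9\kappa}{nu^2}\Big)du=\frac1n+12D\Big(\frac\kappa n\Big)^{1/2}.$$
Simple random sampling adds a conditional variance of at most $1/(4m)$. With Lemma 2, we obtain
$$E|\tilde F_m(y)-F(y)|=O\{n^{-1/2}\vee(m\wedge p)^{-1/2}\}.$$
Finally, Assumption 3 gives $|F(t_*)-t_*\{F(2h)-F(h)\}/h-\omega|\le\eta t_*$. Since $t_*=O(t)$ and $t_*/h\le1$, the theorem follows. □
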